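# On the Exact Finite-Time Error Order of the Knowledge Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The knowledge gradient (KG) algorithm is a standard method for best arm identification. For independent normal rewards with known variances, we determine the logarithm of its probability of error up to constants that depend only on the number of arms and the variance ratio. The bounds hold for every mean vector, every budget and every size of the initial sample. On a fixed instance, the error after $t$ pulls is $\exp(-\Theta(t))$ if all means are distinct, and $\exp(-\Theta(t^{1/3}))$ if any two inferior arms are tied. This improves the upper bound of Li and Gao (2022) in the first case and corrects it in the second. We find the exact coefficient of $t^{1/3}$ when no three means coincide, and the exact exponential rate in a neighborhood of each such instance. We also obtain concentration bounds of optimal order for the sample allocation, valid after an explicit deterministic time.

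## 1 Introduction

Best arm identification (BAI) asks an agent to find, from noisy rewards, the arm with the largest mean. In the fixed-budget setting the number of pulls is limited, and the agent is judged by the probability of error (PE) or the simple regret (SR) of its recommendation. Methods for this setting include successive rejects [1] and optimal computing budget allocation (OCBA) [2].

This paper concerns the KG algorithm [4, 5], which pulls the arm whose next reward gives the largest expected increase in the maximal posterior mean. Frazier, Powell and Dayanik [4] proved its consistency, and Ryzhov [12] found its limiting sampling rates. Wang and Powell [13] gave a finite-time guarantee under a submodularity assumption. Yang, Gao and Ho [15] computed the rate of posterior convergence, which describes typical runs and is a different quantity from the frequentist PE.

The closest work is that of Li and Gao [9]. Their Theorem 3.1 locates the sampling rates to within $O(t^{-1/4})$, with failure probability $\exp(-\Theta(t^{1/4}))$. Their Theorem 3.2 states an upper bound on PE and SR whose slowest term is $\exp(-\Theta(t^{3/4}))$, while their lower bound is $\exp(-\Theta(t))$. All of these statements begin at a random time $T$, and quantifying $T$ is posed there as an open problem.

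Several works show that adaptive algorithms can have subexponential error. Wu and Zhou [14] proved this for OCBA with estimated variances and a constant initial sample. Komiyama [7] proved a polynomial lower bound for the Bayes optimal algorithm. His argument uses two tied inferior arms that absorb the budget while the best arm is underestimated, and our lower bounds use the same scenario.

Recently, Li and Wan [10] characterized when convergence to prescribed sampling rates forces a zero error exponent, and identified tied inferior arms as one cause. Combined with the rates of [12], their Lemma 1 already implies that the exponent of KG vanishes at ties. That argument does not give the order of the logarithm of PE at ties, and it gives no upper bound on the PE of KG.

We prove three main results.

- **Sample allocation (Theorem 3.1).** After an explicit time, the sampling rates are within $O(\sqrt{x/t})$ of their limits, except with probability $O(e^{-cx})$. For three or more arms, we prove a matching lower bound on the deviation probability.
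- **PE and SR at every budget (Theorem 3.2).** An explicit quantity $\Psi_t$ determines the logarithm of PE up to constants, uniformly in the means, the budget and the initial sample size.
- **Exact constants (Theorem 3.3).** Near any instance that has ties but no three equal means, we determine the logarithm of PE to within an arbitrarily small multiple of $t^{1/3}$.

The power $1/3$ comes from balancing two costs. Underestimating the best arm by a total amount $L$ costs order $L$ in log-probability, and confining a random walk to $[-L,L]$ for $t$ steps costs order $t/L^2$. The same balance is classical in one-dimensional trapping problems [3].

### Organization of the Paper

Section 2 defines the problem and the algorithm. Section 3 states the results, Section 4 evaluates them on examples, and Section 5 lists what remains open. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Problem Setup

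There are $k\ge2$ arms. Arm $i$ gives independent $\mathcal N(\mu_i,\sigma_i^2)$ rewards, with $\sigma_i$ known. The best arm is unique, and we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_k$. Multiplying all rewards by a positive constant does not affect KG, so we assume $\max_i\sigma_i=1$. Put
$$\rho=1/\min_i\sigma_i,\qquad \Delta_i=\mu_1-\mu_i,\qquad \Delta=\Delta_2,\qquad \delta_i=\mu_i-\mu_{i+1}.$$

We generate the rewards from independent standard Brownian motions $B=(B_1,\dots,B_k)$, called the noise. The average of the first $n$ rewards of arm $i$ is
$$\hat\mu_i(n)=\mu_i+\sigma_iB_i(n)/n .$$
We write $\mathbb P_\nu$ when the mean vector $\mu$ is replaced by $\nu$.

### 2.2 Knowledge Gradient

As in [9], the prior is non-informative. Every arm is first pulled $n_0\ge1$ times, and $n_0=1$ is the plain algorithm. Below, all times satisfy $t\ge kn_0$, and "pulled" refers to pulls after this initial stage.

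Let $N_{i,t}$ be the number of rewards from arm $i$ among the first $t$, and let $\hat\mu_{i,t}=\hat\mu_i(N_{i,t})$. Define $w_i(n)=\sqrt{n(n+1)}/\sigma_i$, so that
$$n\le\sigma_iw_i(n)\le\min\{n+\tfrac12,\sqrt2\,n\}.\tag{1}$$
Put
$$w_{i,t}=w_i(N_{i,t}),\qquad d_{i,t}=\Big|\hat\mu_{i,t}-\max_{j\ne i}\hat\mu_{j,t}\Big|,\qquad z_{i,t}=w_{i,t}d_{i,t}.$$
With $f(x)=x\Phi(x)+\phi(x)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density, KG pulls
$$I_{t+1}\in\arg\max_i\ f(-z_{i,t})/w_{i,t}.$$
Ties are broken by any fixed rule.

The recommendation $J_t$ is the arm with the largest sample mean, called the *leader*. The leader and the arm with the second largest sample mean are the *top two*. We call $Q_t=\min_iz_{i,t}$ the *level*. Time subscripts are dropped when the time is clear.

### 2.3 Performance Measures

PE, SR and the cumulative regret (CR) are
$$e_t=\mathbb P(J_t\ne1),\qquad r_t=\mathbb E[\Delta_{J_t}],\qquad R_t=\sum_i\Delta_i\,\mathbb E[N_{i,t}].$$
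Note that $\Delta e_t\le r_t\le\Delta_ke_t$.

The sampling rates are $\alpha_{i,t}=N_{i,t}/t$. Put $g_1=\Delta$, $g_i=\Delta_i$ for $i\ge2$, and
$$H=\sum_i\frac{\sigma_i}{g_i},\qquad \alpha_i^*=\frac{\sigma_i}{g_iH},\qquad \alpha_*=\min_i\alpha^*_i,\qquad A_t=\max_i\Big|\frac{\alpha_{i,t}}{\alpha_i^*}-1\Big|.$$
The $\alpha_i^*$ are the limiting rates found in [12].

## 3 Theoretical Results

We begin with five lemmas. The first collects Gaussian facts. Define
$$V_t=\max_i\ \max\{|B_i(s)-B_i(s')|:\ 0\le s,s'\le2t,\ |s-s'|\le1\}.$$

**Lemma 3.1.** Let $W$ be a standard Brownian motion, and let $a,b,n,L>0$.

(a) $\mathbb P(\exists s\ge0:W(s)\ge as+b)=e^{-2ab}$, and $\mathbb P(\exists s\ge n:W(s)\ge as)\le e^{-a^2n/2}$.

(b) For every real $y$,
$$\mathbb P\Big(\sup_{[0,n]}|W|\le L\Big)\ge\tfrac12e^{-\pi^2n/(8L^2)},\qquad \mathbb P\Big(\sup_{[0,n]}|y+W|\le L\Big)\le2e^{-\pi^2n/(8L^2)}.$$

(c) $\mathbb P(V_t>y)\le4kt\,e^{-y^2/16}$ for $y>0$.

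(d) (Royen [11].) A centered Gaussian measure on a separable Banach space satisfies $\mathbb P(E\cap E')\ge\mathbb P(E)\mathbb P(E')$ for closed symmetric convex sets $E,E'$.

The next three lemmas are deterministic. Write $\ell_t=\sqrt{2\log(\rho t)}$ and $\log^+=\max\{\log,0\}$.

**Lemma 3.2.** At time $t$, let $i=I_{t+1}$ and let $p$ be the leader.

(a) If $j$ is one of the top two, then $w_j\ge w_i$.

(b) For every $j$, $z_i^2\le z_j^2+2\log^+(w_j/w_i)$. In particular, $z_i\le z_j$ if $w_j\le w_i$, and $z_i\le Q_t+\ell_t$.

(c) For every $j\ne p$, $Q_t\le\min\{w_p,w_j\}(\hat\mu_p-\hat\mu_j)$.

To handle adaptivity, we inspect the algorithm at times when the top two have prescribed sample sizes. For $u>0$, define
$$n_i(u)=\min\{n\ge n_0:w_i(n)\ge u\},\qquad \tau(u)=\min\{t\ge kn_0:w_{I_{t+1},t}\ge u\},$$
$$Y_{pq}(u)=u\,\big|\hat\mu_p(n_p(u))-\hat\mu_q(n_q(u))\big|.$$
By (1),
$$|n_i(u)-\sigma_iu|\le1\quad\text{whenever }\sigma_iu\ge n_0.\tag{2}$$

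**Lemma 3.3.** At time $\tau(u)$, the top two arms $p,q$ have exactly $n_p(u)$ and $n_q(u)$ rewards, and $Q_{\tau(u)}\ge Y_{pq}(u)$. Moreover, $\tau(u)\le t$ whenever $u\le\lfloor t/k\rfloor$.

The next lemma says that once the level is high compared with the noise, the recommendation stays correct.

**Lemma 3.4.** Let $0\le a\le\Delta/16$ and $\beta>0$, and suppose that
$$|B_i(n)|\le an+\beta/\sqrt2\quad\text{for all $i$ and all }1\le n\le t.\tag{3}$$
Then $|\hat\mu_{i,s}-\mu_i|\le a+\beta/w_{i,s}$ for all $i$ and $s\le t$. If in addition $Q_s\ge Q\ge8\beta$ for some $s\le t$, then $J_t=1$ and
$$|d_{i,t}/g_i-1|\le2a/\Delta+3\beta/Q\quad\text{for all }i.$$

The last lemma records two standard forms of change of measure.

**Lemma 3.5.** Let $F$ be an event determined by the first $t$ pulls and rewards. Let $\nu\in\mathbb R^k$ and $c_i=(\mu_i-\nu_i)/\sigma_i$.

(a) $\mathbb P_\mu(F)\ge\mathbb P_\nu(F)^2\exp(-t\max_ic_i^2)$.

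(b) Let $E=-E$ be a measurable set of noise paths, and let $m_1,\dots,m_k$ be constants. Suppose that, with means $\nu$, every noise path in $E$ produces $F$ and gives $N_{i,t}\le m_i$ for all $i$. Then
$$\mathbb P_\mu(F)\ge\mathbb P(B\in E)\exp\Big(-\tfrac12\sum_ic_i^2m_i\Big).$$

### 3.1 Analysis of the Sample Allocation

Our finite-time bounds are expressed through
$$\Psi_t=\min_{1\le i<k}\ \max\Big\{t\delta_i^2,\ (t\Delta_i^2)^{1/3},\ n_0\Delta_i^2\Big\},\qquad K=400k(k+\rho).$$
The term $i=1$ equals $t\Delta^2$. Hence
$$\min\{t\Delta^2,(t\Delta^2)^{1/3}\}\le\Psi_t\le t\Delta^2.\tag{4}$$

**Proposition 3.1.** Let $t\ge kn_0$ and $0<x\le\Psi_t$. With probability at least $1-5ke^{-x/K}$, for all $s\ge t$ and all $i$,
$$J_s=1,\qquad\Big|\frac{d_{i,s}}{g_i}-1\Big|\le\frac12\sqrt{\frac{x}{t\Delta^2}}.$$

With the convention $x/0=\infty$, the condition $x\le\Psi_t$ is equivalent to
$$t\ge\max_{i<k:\ n_0\Delta_i^2<x}\ \min\Big\{\frac{x}{\delta_i^2},\frac{x^3}{\Delta_i^2}\Big\}.$$
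This deterministic threshold takes the place of the random time $T$ in [9].

**Theorem 3.1.** Let $C_0=3/\alpha_*+2H\sqrt{2\log(\Delta_k/\Delta)}$.

(a) Suppose that $m=\lfloor\alpha_*t\rfloor\ge kn_0$ and $0<x\le\Psi_m$. With probability at least $1-5ke^{-x/K}$,
$$A_s\le2\sqrt{\frac{x}{m\Delta^2}}+\frac{C_0}{s}\qquad\text{for all }s\ge t.$$

(b) Let $k\ge3$. There are $c,C>0$, depending on $\mu,\sigma,n_0$, such that for $t\ge C$ and $Ct^{-1/2}\le\varepsilon\le c$,
$$\exp\big(-C\min\{\varepsilon^2t,\Psi_t\}\big)\le\mathbb P(A_t>\varepsilon)\le\exp\big(-c\min\{\varepsilon^2t,\Psi_t\}\big).$$

For fixed $x$, part (a) gives accuracy $O(t^{-1/2})$. For $x=(m\Delta^2)^{1/3}$ and large $t$, it gives accuracy $O(t^{-1/3})$ with failure probability $\exp(-\Omega(t^{1/3}))$. The second choice improves both the accuracy and the probability in Theorem 3.1 of [9], on every instance.

### 3.2 Analysis of PE, SR and CR

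**Theorem 3.2.** There is a constant $C$, depending only on $k$ and $\rho$, such that for every $\mu$ with a unique best arm, every $n_0\ge1$ and every $t\ge kn_0$,
$$e^{-C(1+\Psi_t)}\le e_t\le5k\,e^{-\Psi_t/K},$$
$$\Delta\,e^{-C(1+\Psi_t)}\le r_t\le5k\Delta_k\,e^{-\Psi_t/K}.$$

Reading off the order of $\Psi_t$ gives the following classification.

**Corollary 3.1.** Fix $\mu$ and $\sigma$, let $t\to\infty$, and allow $n_0\le t/k$ to depend on $t$. Both $-\log e_t$ and $-\log r_t$ are

- $\Theta(t)$ if all means are distinct;
- $\Theta(\max\{t^{1/3},n_0\})$ if two means are equal.

Thus, on a tied instance, an initial sample proportional to the budget (as in Section 3.3 of [9]) is necessary for exponential decay.

**Remark 3.1.** The setting of [9] allows tied inferior arms, and all five of its test instances have them. On such instances, Corollary 3.1 shows that the upper bound in Theorem 3.2 of [9] fails for all large $t$. The proof there uses $N_{i,t}\ge(t/k)^{3/4}$ as an almost sure bound at a deterministic time, although it holds only after a random time. By Proposition 3.2 below, $N_{1,t}=O(t^{1/3})$ with probability at least $\exp(-O(t^{1/3}))$. For distinct means, Theorem 3.2 improves the power $t^{3/4}$ in that bound to the optimal power $t$.

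Theorem 3.1 also reduces the remainder in the CR bound of [9] from $O(t^{3/4})$ to $O(\sqrt t)$, and makes the bound two-sided.

**Corollary 3.2.** For fixed $\mu,\sigma,n_0$, we have $R_t=\frac tH\sum_{i\ge2}\sigma_i+O(\sqrt t)$.

### 3.3 Exact Analysis of PE and SR

In this subsection $\sigma$ and $n_0$ are fixed. Arm 1 is the unique best arm, and the other arms need not be ordered. For a pair $P=\{p,q\}$ of inferior arms, put
$$\sigma_P=\sigma_p+\sigma_q,\qquad\gamma_P=\frac{|\mu_p-\mu_q|}{\sigma_P},\qquad\theta_P=\frac{\sigma_q\mu_p+\sigma_p\mu_q}{\sigma_P},\qquad D_P=\sum_{j\notin P}\frac{(\mu_j-\theta_P)_+}{\sigma_j},$$
$$\Lambda_P(t)=\frac{\gamma_P^2}{2}\,t+\frac32(\pi D_P)^{2/3}\,t^{1/3}.$$

Every pair gives a lower bound on PE.

**Proposition 3.2.** For every pair $P$ of inferior arms and every $\varepsilon>0$, there is a constant $C$ such that for $t\ge C$,
$$e_t\ge\mathbb P\big(J_t\in P,\ N_{1,t}\le Ct^{1/3}\big)\ge\exp\big(-\Lambda_P(t)-\varepsilon t^{1/3}\big).$$
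The constant can be chosen uniformly on compact subsets of $\{\mu:\mu_1>\max_{j\ge2}\mu_j\}$.

The linear term of this bound, with an error $o(t)$, can also be deduced from Lemma 1 of [10]. The next theorem shows that, near a tie, the linear term is exact and the coefficient of $t^{1/3}$ is asymptotically exact.

**Theorem 3.3.** Let $\mu^0$ have unique best arm 1, at least two equal means, and no three equal means. Let $\mathcal P$ be its set of tied pairs. For every $\varepsilon>0$, there are a neighborhood $\mathcal U$ of $\mu^0$ and a time $t_\varepsilon$ such that, for all $\mu\in\mathcal U$ and $t\ge t_\varepsilon$,
$$\Big|-\log e_t-\min_{P\in\mathcal P}\Lambda_P(t)\Big|\le\varepsilon t^{1/3}.$$
Here $e_t$ and $\Lambda_P$ are evaluated at $\mu$. The same statement holds for $r_t$.

Taking $\mu=\mu^0$, or dividing by $t$, gives the two exact limits.

**Corollary 3.3.** Let $\mu^0$ be as in Theorem 3.3, and let $\theta$ be its largest repeated mean.

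(a) At $\mu=\mu^0$,
$$\lim_{t\to\infty}\frac{-\log e_t}{t^{1/3}}=\frac32\Big(\pi\sum_j\frac{(\mu^0_j-\theta)_+}{\sigma_j}\Big)^{2/3}.$$

(b) For every $\mu$ in some neighborhood of $\mu^0$,
$$\lim_{t\to\infty}\frac{-\log e_t}{t}=\min_{p\ne q}\frac{(\mu_p-\mu_q)^2}{2(\sigma_p+\sigma_q)^2}.$$

## 4 Examples

We evaluate the formulas on three instances with unit variances.

- *Instance 1: $\mu=(1,0,0)$.* Corollary 3.3(a) gives $-\log e_t\sim\frac32\pi^{2/3}t^{1/3}\approx3.22\,t^{1/3}$. For equal allocation, $-\log e_t\sim t/12$.
- *Instance 2: $\mu=(1,h,0)$ with $h>0$ sufficiently small.* The exponent of KG is exactly $h^2/8$. It is set by the gap between the two inferior arms, although the agent has no need to order them.
- *Instance 3: the first test instance of [9].* One arm has mean 2, nine arms have mean 1, and $n_0=5$. Here $\Psi_t=\max\{t^{1/3},5\}$, so $-\log e_t=\Theta(t^{1/3})$. By Proposition 3.2, $\limsup_t t^{-1/3}\log(1/e_t)\le\frac32\pi^{2/3}$.

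## 5 Conclusions and Discussion

We have determined the order of the logarithm of the PE of KG on every normal instance with a unique best arm, at every budget and for every initial sample size. We have also found its exact constants at and near pairwise ties.

Three questions remain open. When three or more means coincide, we have the order $t^{1/3}$ but not its coefficient. When the means are distinct and far from any tie, we have the order $t$ but not the exact exponent. Finally, the constants in the two sides of Theorem 3.2 are not matched in their dependence on $k$ and $\rho$.

## References

[1] J.-Y. Audibert, S. Bubeck and R. Munos. Best arm identification in multi-armed bandits. *COLT*, 2010.

[2] C.-H. Chen, J. Lin, E. Yücesan and S. E. Chick. Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dynamic Systems* 10, 2000.

[3] M. D. Donsker and S. R. S. Varadhan. Asymptotics for the Wiener sausage. *Comm. Pure Appl. Math.* 28, 1975.

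[4] P. I. Frazier, W. B. Powell and S. Dayanik. A knowledge-gradient policy for sequential information collection. *SIAM J. Control Optim.* 47, 2008.

[5] S. S. Gupta and K. J. Miescke. Bayesian look ahead one-stage sampling allocations for selection of the best population. *J. Statist. Plann. Inference* 54, 1996.

[6] I. Karatzas and S. E. Shreve. *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

[7] J. Komiyama. Suboptimal performance of the Bayes optimal algorithm in frequentist best arm identification. arXiv:2202.05193.

[8] W. V. Li and Q.-M. Shao. Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics* 19, 2001.

[9] Y. Li and S. Gao. On the finite-time performance of the knowledge gradient algorithm. *ICML*, 2022. arXiv:2206.06847. Statement numbers refer to the arXiv version.

[10] Z. Li and Y. Wan. Large deviations in ranking and selection: limits and value of targeting rate-optimal sample allocations. arXiv:2611.41669.

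[11] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 2014.

[12] I. O. Ryzhov. On the convergence rates of expected improvement methods. *Operations Research* 64, 2016.

[13] Y. Wang and W. B. Powell. Finite-time analysis for the knowledge-gradient policy. *SIAM J. Control Optim.* 56, 2018.

[14] D. Wu and E. Zhou. Analyzing and provably improving fixed budget ranking and selection algorithms. arXiv:1811.12183.

[15] L. Yang, S. Gao and C. P. Ho. Improving the knowledge gradient algorithm. *NeurIPS*, 2023.

## Appendix

### A.1 Proof of Lemma 3.1

The identity in (a) is the classical line-crossing formula [6]. The inequality follows from it, because $as\ge as/2+an/2$ for $s\ge n$.

For (b), the probability with $y=0$ is the alternating series
$$\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}\,e^{-(2j+1)^2\pi^2n/(8L^2)}.$$
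Its first two partial sums give both bounds. By Anderson's inequality, shifting by $y$ cannot increase the probability. See [8] for these facts.

For (c), if $V_t>y$, then $\sup_{s\in[j,j+2]}|B_i(s)-B_i(j)|>y/2$ for some $i$ and some integer $0\le j<2t$. Each such event has probability at most $2e^{-y^2/16}$.

Part (d) is the theorem of [11], extended from $\mathbb R^n$ by finite-dimensional approximation. ∎

We record a consequence of the definition of $V_t$. Let $n,m\in\{1,\dots,t\}$ and $u>0$ satisfy $|n-\sigma_iu|\le m$. Since $|B_i(n)|\le nV_t$,
$$|u(\hat\mu_i(n)-\mu_i)-B_i(n)|\le mV_t,\qquad|B_i(n)-B_i(\sigma_iu)|\le mV_t.\tag{A.1}$$

### A.2 Proof of Lemma 3.2

(a) The function $f(-wd)/w$ is strictly decreasing in $w>0$ and decreasing in $d\ge0$. The top two have the smallest value of $d$. So if $j$ is one of them and $w_j<w_i$, then $j$ has a strictly larger index than $i$, a contradiction.

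(b) We have $f(-z)=\phi(z)\int_0^\infty ye^{-zy-y^2/2}\,dy$, so $f(-z)/\phi(z)$ is decreasing. If $z_i>z_j$, the choice of $i$ therefore gives
$$\frac{w_i}{w_j}\le\frac{f(-z_i)}{f(-z_j)}\le e^{-(z_i^2-z_j^2)/2}.$$
This proves the inequality. The last assertion follows from $w_j/w_i\le\rho t$.

(c) We have $z_j=w_j(\hat\mu_p-\hat\mu_j)$ and $z_p\le w_p(\hat\mu_p-\hat\mu_j)$. ∎

### A.3 Proof of Lemma 3.3

Before time $\tau(u)$, arm $i$ can be chosen only when $N_i<n_i(u)$. Hence $\tau(u)$ is finite and $N_{i,\tau(u)}\le n_i(u)$ for all $i$. By Lemma 3.2(a), equality holds for the top two.

At time $\tau(u)$, every arm with $w_j\ge u$ satisfies $z_j\ge ud_j\ge Y_{pq}(u)$. This includes the arm $i$ about to be pulled. Every other arm has $w_j<w_i$, so $z_j\ge z_i$ by Lemma 3.2(b).

Finally, let $U=\lfloor t/k\rfloor\ge n_0$. Since $w_i(U)\ge U$, we have $n_i(u)\le U$ for $u\le U$. Thus $\tau(u)\le kU\le t$. ∎

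### A.4 Proof of Lemma 3.4

The first claim follows from (1), (3) and $\sigma_i\le1$.

For $j\ne1$, let $v_j=\min\{w_{1,s},w_{j,s}\}$. If the leader at time $s$ were some $p\ne1$, Lemma 3.2(c) would give $Q_s\le v_p(2a-\Delta_p)+2\beta\le2\beta$. So the leader is arm 1, and Lemma 3.2(c) gives
$$Q\le v_j(\Delta_j+2a)+2\beta\le\tfrac98v_j\Delta_j+\tfrac14Q .$$
Thus $v_j\ge2Q/(3\Delta_j)$. The weights $w_i$ do not decrease with time, so
$$|\hat\mu_{1,t}-\hat\mu_{j,t}-\Delta_j|\le2a+\frac{2\beta}{v_j}\le\Big(\frac{2a}\Delta+\frac{3\beta}Q\Big)\Delta_j\le\frac{\Delta_j}2 .$$
Hence $J_t=1$, and the stated bound holds for $j\ge2$. It holds for arm 1 because $d_{1,t}=\min_{j\ge2}d_{j,t}$. ∎

### A.5 Proof of Lemma 3.5

On a run with means $\nu$, the likelihood ratio of the first $t$ rewards for $\mu$ against $\nu$ is
$$\mathcal L=\exp\sum_i\Big(c_iB_i(N_{i,t})-\tfrac12c_i^2N_{i,t}\Big).\tag{A.2}$$

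(a) Exchange the roles of $\mu$ and $\nu$. The square of the resulting ratio is $\exp(\sum_ic_i^2N_{i,t})$ times another likelihood ratio. Its mean under $\mathbb P_\mu$ is therefore at most $\exp(t\max_ic_i^2)$. Now apply the Cauchy–Schwarz inequality.

(b) Let $h_i(s)=c_i\min\{s,m_i\}$. The run with means $\mu$ and noise $B$ has the same $n$-th reward from arm $i$, for every $n\le m_i$, as the run with means $\nu$ and noise $B+h$. If $B+h\in E$, the two runs coincide up to time $t$, so $F$ occurs. By the Cameron–Martin formula and the symmetry of $E$,
$$\mathbb P(B+h\in E)=e^{-\frac12\sum_ic_i^2m_i}\,\mathbb E\Big[\mathbf 1_E(B)\cosh\Big(\sum_ic_iB_i(m_i)\Big)\Big].$$
The claim follows from $\cosh\ge1$. ∎

### A.6 Proof of Proposition 3.1

The claim is trivial if $x<K$, so assume $x\ge K$. Put
$$U=\lfloor t/k\rfloor\ge\frac t{2k},\qquad\eta=\sqrt{x/t}\le\Delta,\qquad a=\frac\eta{16},\qquad\beta=\frac{\eta U}{32}.$$
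Let $G$ be the event that the inequality in (3) holds for all $i$ and all $n\ge1$. By Lemma 3.1(a),
$$\mathbb P(G^c)\le2ke^{-\sqrt2a\beta}\le2ke^{-x/(725k)}\le2ke^{-x/K}.$$
On $G$, every arm with $w_i\ge U/2$ has estimation error at most $\eta/8$.

**Stage 1: it suffices that arm 1 is in the top two once.** Suppose that $G$ holds and that arm 1 is in the top two at $\tau(u)$, for some $u\in[U/2,U]$. By Lemma 3.3, $\tau(u)\le t$ and
$$Q_{\tau(u)}\ge\tfrac U2(\Delta-\tfrac\eta4)\ge\tfrac{U\Delta}4\ge8\beta .$$
Apply Lemma 3.4 with $Q=U\Delta/4$ at each time $s\ge t$. It gives $J_s=1$ and a relative error of at most $\eta/(2\Delta)$, as required.

**Stage 2: otherwise two inferior arms are very close.** Let $G'$ be the event that, for every $p\ge2$:

1. $-B_1(n)<\Delta_pn/2+x/(K\Delta_p)$ for all $n$;
2. if $n_0\Delta_p^2\ge x$, then $-B_1(n)<\Delta_pn/2$ for all $n\ge n_0$.

By Lemma 3.1(a), $\mathbb P(G'^c)\le k(e^{-x/K}+e^{-x/8})\le2ke^{-x/K}$.

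Work on $G\cap G'$, and let $u\in[U/2,U]$. Suppose that the top two at $\tau(u)$ are $p,q\ne1$, with $p$ the leader. Then $\hat\mu_p\le\mu_1-\Delta_p/2$. With $n=N_{1,\tau(u)}$, Lemma 3.3 and $\sigma_1\le1$ give
$$0\le Y_{pq}(u)\le z_1\le\sqrt{1+1/n}\,\big(-B_1(n)-\Delta_pn/2\big).$$
The definition of $G'$ now yields
$$n_0\Delta_p^2<x,\qquad Y_{pq}(u)\le\frac{\sqrt2\,x}{K\Delta_p}.\tag{A.3}$$
Since $u\ge t/(4k)$ and $\Delta_p\ge\eta$,
$$|\mu_p-\mu_q|\le\frac{Y_{pq}(u)}u+\frac\eta4\le\frac{4\sqrt2\,k\eta}K+\frac\eta4<\eta .$$
For $r=\min\{p,q\}$, we thus have $t\delta_r^2<x$ and $n_0\Delta_r^2<x$. The assumption $x\le\Psi_t$ then forces $x^3\le t\Delta_r^2\le t\Delta_p^2$. Substituting in (A.3),
$$n_0x^2<t,\qquad Y_{pq}(u)\le L:=\frac{\sqrt{2t/x}}K .$$

By Stages 1 and 2, the conclusion can fail on $G\cap G'$ only if $n_0x^2<t$ and
$$\min_{p\ne q}Y_{pq}(u)\le L\quad\text{for all }u\in[U/2,U].\tag{A.4}$$

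**Stage 3: the probability of (A.4).** This event depends only on the noise and does not involve the sampling rule. Assume $n_0x^2<t$. Let
$$M=\lceil x/K\rceil\le2x/K,\qquad h=\frac U{2M},\qquad u_l=\frac U2+lh\quad(0\le l\le M).$$
Then $\sigma_ih\ge50t/x\ge100$ and $\sigma_iu_0\ge t/(4k\rho)\ge n_0$, so (2) applies.

Let $\mathcal F_l$ be generated by $B_i(s)$ for $s\le n_i(u_l)$ and all $i$. Then $Y_{pq}(u_l)$ is $\mathcal F_l$-measurable. Given $\mathcal F_{l-1}$, it is the absolute value of a normal variable with variance at least
$$\Big(\frac{\sigma_pu_l}{n_p(u_l)}\Big)^2(\sigma_ph-2)\ge\frac{\sigma_ph}2\ge\frac{25t}x .$$
Bounding the normal density gives $\mathbb P(Y_{pq}(u_l)\le L\mid\mathcal F_{l-1})\le1/K$. Taking a union over pairs and iterating over $l$, the probability of (A.4) is at most $(k^2/K)^M\le e^{-x/K}$.

The total failure probability is at most $(4k+1)e^{-x/K}$. ∎

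### A.7 Proof of Theorem 3.1

(a) Work on the event of Proposition 3.1 at time $m$. Put $\epsilon=\frac12\sqrt{x/(m\Delta^2)}\le\frac12$, and fix $s\ge t$. Let $i$ maximize and $j$ minimize $\alpha_{l,s}/\alpha_l^*$ over $l$, with values $\overline y\ge1\ge\underline y$.

Since $N_{i,s}\ge\alpha_*s\ge m>N_{i,m}$, there is a last time $s'\in[m,s)$ with $I_{s'+1}=i$. At that time either $w_ig_i\le w_jg_j$, or $w_j/w_i<g_i/g_j\le\Delta_k/\Delta$. Using Lemma 3.2(b) in the second case, we obtain in both cases
$$(1-\epsilon)w_{i,s'}g_i\le(1+\epsilon)w_{j,s'}g_j+\sqrt{2\log(\Delta_k/\Delta)} .$$
Multiply by $H/s$ and use (1), together with $Hg_l=\sigma_l/\alpha_l^*$, $N_{i,s'}=N_{i,s}-1$ and $N_{j,s'}\le N_{j,s}$. This gives
$$(1-\epsilon)\overline y\le(1+\epsilon)\underline y+\frac{C_0}{2s}.$$
Hence $A_s\le\overline y-\underline y\le4\epsilon+C_0/s$.

(b) For the upper bound, apply (a) with $x=\min\{\Psi_m,m\Delta^2\varepsilon^2/16\}$, and note that $\Psi_m\ge(m/t)\Psi_t$. When $C$ is large, $C_0/t\le\varepsilon/2$, and by (4) the factor $5k$ can be absorbed into the exponent.

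For the lower bound, let $\varepsilon\le1/16$. Let $\nu$ agree with $\mu$ except that $\nu_2=\mu_2+8\varepsilon\Delta$. This change multiplies $\alpha_3^*/\alpha_1^*$ by $1-8\varepsilon$.

Apply (a) to $\nu$ with $x=K\log(10k)$. The top gap of $\nu$ is at least $\Delta/2$, so the constants are uniform in $\varepsilon$. For large $C$, with $\mathbb P_\nu$-probability at least $1/2$, all sampling rates have relative error at most $\varepsilon$ with respect to their limits under $\nu$. Since
$$(1-8\varepsilon)\frac{1+\varepsilon}{1-\varepsilon}<\frac{1-\varepsilon}{1+\varepsilon},$$
this event implies $A_t>\varepsilon$, where $A_t$ is defined from $\mu$. Lemma 3.5(a) gives
$$\mathbb P_\mu(A_t>\varepsilon)\ge\tfrac14\exp(-64\rho^2\Delta^2\varepsilon^2t).$$

If all means are distinct, then $\Psi_t\ge\varepsilon^2t$ for small $c$, and the proof is complete. Otherwise $\Psi_t=\Theta(t^{1/3})$. Proposition 3.2, whose proof uses only the lemmas, applied to a tied pair gives the remaining bound $\mathbb P(A_t>1/2)\ge\exp(-Ct^{1/3})$. ∎

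### A.8 Proof of Theorem 3.2

The upper bound on $e_t$ is Proposition 3.1 with $x=\Psi_t$. The bounds on $r_t$ follow from those on $e_t$. It remains to prove, for each $1\le r<k$, that
$$-\log e_t\le C\big(1+t\delta_r^2+y+n_0\Delta_r^2\big),\qquad y:=(t\Delta_r^2)^{1/3}.\tag{A.5}$$
In this proof, $C$ depends only on $k$ and $\rho$ and may change from line to line.

**Case 1: $r=1$ or $y\le5k$.** Let $C_1=(K\log(10k))^3$, and let $\nu$ agree with $\mu$ except that $\nu_2=\mu_1+\sqrt{C_1/t}$. By (4) and the upper bound applied to $\nu$, we have $\mathbb P_\nu(J_t=2)\ge1/2$. Lemma 3.5(a) gives $-\log e_t\le C(1+t\Delta^2)$.

This implies (A.5). Indeed, $\Delta=\delta_r$ if $r=1$, and $t\Delta^2\le y^3\le(5k)^3$ otherwise.

**Case 2: $r\ge2$ and $y>5k$.** Put $L=y/\Delta_r$ and $\xi=20kL/t$. Then
$$t/L^2=y,\qquad\xi=20k\Delta_r/y^2\le\Delta_r,\qquad t\xi^2=400k^2/y .$$
Define
$$\nu_r=\mu_r+\xi,\qquad\nu_{r+1}=\mu_r,\qquad\nu_j=\min\{\mu_j,\mu_r\}-j\Delta_r\quad(j\ne r,r+1).$$
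Arm $r$ is best under $\nu$, and any two coordinates of $\nu$ differ by at least $\xi$. For $j\ne r,r+1$, the coordinate $\nu_j$ differs from every other coordinate by at least $\Delta_r$, and $|\nu_j-\mu_j|\le(k+1)\Delta_r$.

Let $E$ be the set of noise paths with $\sup_{[0,t]}|B_i|\le L/\sqrt2$ for all $i$. By Lemma 3.1(b), $\mathbb P(B\in E)\ge2^{-k}e^{-k\pi^2y/4}$.

Run KG with means $\nu$ and noise in $E$. Then (3) holds with $a=0$ and $\beta=L$, so $|\hat\mu_i-\nu_i|\le L/w_i$ up to time $t$. For $U=\lfloor t/k\rfloor$, Lemma 3.3 gives $Q_{\tau(U)}\ge U\xi-2L\ge8L$. Lemma 3.4, applied to $\nu$, gives $J_t=r\ne1$.

We next bound the sample sizes in this run, using Lemma 3.2(c) at a time $s\le t$. If $r$ is not the leader, taking $j=r$ gives $Q_s\le2L$. If $r$ is the leader, taking $j=r+1$ gives $Q_s\le\sqrt2\rho t\xi+2L$. In both cases $Q_s\le CL$.

When an arm $j\ne r,r+1$ is pulled, $d_j=|\hat\mu_j-\hat\mu_l|$ for some $l\ne j$ in the top two. By Lemma 3.2(a), $w_l\ge w_j$. With Lemma 3.2(b), this gives
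$$w_j\Delta_r-2L\le z_j\le CL+\ell_t .$$
Consequently $N_{j,t}\le m_j:=n_0+1+(CL+\ell_t)/\Delta_r$.

Lemma 3.5(b), with these $m_j$ and with $m_r=m_{r+1}=t$, yields
$$-\log e_t\le C\big(1+y+t\delta_r^2+n_0\Delta_r^2+\ell_t\Delta_r\big).$$
Finally,
$$\ell_t\Delta_r\le Ct^{1/4}\Delta_r=Cy^{3/4}(\Delta_r^2)^{1/4}\le C(y+\Delta_r^2),$$
which proves (A.5). ∎

### A.9 Proof of Corollary 3.2

Integrate the tail bound of Theorem 3.1(a) over $0<x\le\Psi_m$, and use $A_t\le1/\alpha_*$ on the remaining event. By (4), that event has probability $\exp(-\Omega(t^{1/3}))$. Hence $\mathbb E[A_t]=O(t^{-1/2})$. The claim follows because $\Delta_i\alpha_i^*=\sigma_i/H$ for $i\ge2$. ∎

### A.10 Proof of Proposition 3.2

For $P=\{p,q\}$, the process
$$W_P(s)=B_p(\sigma_ps/\sigma_P)-B_q(\sigma_qs/\sigma_P)$$
is a standard Brownian motion. We also use the identity
$$\min_{L>0}\Big(2DL+\frac{\pi^2t}{8L^2}\Big)=\frac32(\pi D)^{2/3}t^{1/3},\tag{A.6}$$
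where the minimum is attained at $L=\frac12(\pi^2t/D)^{1/3}$. Take this value of $L$ with $D=D_P>0$.

Fix $a\in(0,1)$, and define
$$\nu_p=\nu_q=\theta_P,\qquad\nu_j=\theta_P-|\mu_j-\theta_P|-3a\quad(j\notin P).$$
Let $E$ be the set of noise paths satisfying
$$|B_i(n)|\le an\ \ \text{for all $i$ and }n=1,\dots,t,\qquad V_t\le t^{1/4},\qquad\sup_{[0,t+1]}|W_P|\le L .$$
Each constraint defines a closed symmetric convex set, and $\prod_{n\ge1}\mathbb P(|B_1(n)|\le an)>0$. By Lemma 3.1(b)–(d), there is $c_a>0$ such that, for large $t$,
$$\mathbb P(B\in E)\ge c_a\exp\Big(-\frac{\pi^2(t+1)}{8L^2}\Big).\tag{A.7}$$

Run KG with means $\nu$ and noise in $E$. Up to time $t$, each sample mean is within $a$ of $\nu_i$. So $p$ and $q$ are always the top two, and $J_t\in P$.

At a time $s\le t$, let $u=\min\{w_p,w_q\}$ and let $i\in P$. By (1), $N_i\ge\sigma_iu-\frac12$. If $N_i>n_0$, then Lemma 3.2(a), applied at the last pull of $i$, gives $w_i(N_i-1)\le u$, and hence $N_i\le\sigma_iu+1$. Therefore
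$$|N_i-\sigma_iu|\le n_0,\qquad\sigma_Pu\le t+1 .$$
In particular, $N_{i,t}\le m_i:=n_0+\sigma_i(t+1)/\sigma_P$ for $i\in P$.

By Lemma 3.2(c) and (A.1),
$$Q_s\le u|\hat\mu_p-\hat\mu_q|\le|W_P(\sigma_Pu)|+4n_0V_t\le L+4n_0t^{1/4}.$$
Put $L'=L+4n_0t^{1/4}+\ell_t$. When an arm $j\notin P$ is pulled, Lemma 3.2(b) gives $w_j(|\mu_j-\theta_P|+a)\le z_j\le L'$. Thus
$$N_{j,t}\le m_j:=n_0+1+\frac{\sigma_jL'}{|\mu_j-\theta_P|+a}=O(t^{1/3}).$$

For $i\in P$ we have $|\mu_i-\nu_i|/\sigma_i=\gamma_P$. For $j\notin P$ we have $\mu_j-\nu_j=2(\mu_j-\theta_P)_++3a$, so
$$\frac{(\mu_j-\nu_j)^2}{2(|\mu_j-\theta_P|+a)}\le2(\mu_j-\theta_P)_++5a .$$
Lemma 3.5(b) and (A.7) bound the negative logarithm of the probability in the proposition by
$$\frac{\gamma_P^2t}2+(2D_P+5k\rho a)L'+\frac{\pi^2t}{8L^2}+O(1).$$
By (A.6), this equals $\Lambda_P(t)+5k\rho aL+O(t^{1/4})$. Choose $a$ small and then $t$ large. On a compact set of instances, $D_P$ is bounded above and away from zero, so all estimates are uniform. ∎

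### A.11 Proof of Theorem 3.3

Proposition 3.2 gives the lower bound on $e_t$. The claim for $r_t$ follows from that for $e_t$. We prove the upper bound on $e_t$.

Given $\mu$ near $\mu^0$, put $\nu_p=\nu_q=\theta_P$ for each $P=\{p,q\}\in\mathcal P$, and $\nu_j=\mu_j$ for all other arms. We may choose a bounded neighborhood of $\mu^0$ and $\delta\in(0,1]$ so that:

- arm 1 is best under $\nu$;
- the tied pairs of $\nu$ are exactly those in $\mathcal P$;
- unequal coordinates of $\nu$ differ by at least $\delta$.

Fix $a\in(0,\delta/32]$. Shrink the neighborhood so that $\gamma:=\max_{P\in\mathcal P}\gamma_P\le a$, and take $t$ large enough that $\ell_t\ge\rho n_0$. Constants $C$ depend only on $\mu^0,\sigma,n_0$, and in particular not on $a$.

All runs below have means $\nu$. With $\mathcal L$ as in (A.2),
$$e_t=\mathbb E_\nu[\mathcal L;\,J_t\ne1].$$
Define the random variable
$$\beta^*=\ell_t+\sqrt2\,\max_i\sup_{s\ge0}\big(|B_i(s)|-as\big).$$

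**Stage 1: the structure of a run that ends in error.** Suppose that $J_t\ne1$. Take any $\beta\ge\beta^*$, so that (3) holds, and put $u_0=\beta/a$. Call an arm *mature* when $w_i\ge u_0$. A mature arm has estimation error at most $2a$.

By Lemma 3.4, $Q_s<8\beta$ for all $s\le t$. By Lemma 3.2(b), every arm pulled up to round $t$ therefore has $z_i\le9\beta$ when it is chosen.

Suppose that a mature arm $i$ is pulled. Then $d_i\le9a$, and the top two are mature by Lemma 3.2(a). The sample means of $i$ and of the top two lie in an interval of length $9a$. Their true means thus differ by at most $13a<\delta$, so they are equal. Since no three means coincide, *the top two form a pair in $\mathcal P$ that contains $i$.*

Call $P\in\mathcal P$ *active* if one of its arms is pulled while mature, up to round $t$. In that case, let $u_P$ be the largest weight of the chosen arm at such a decision. If $P$ is inactive, put $u_P=u_0$. Let
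$$s_P=\lfloor\sigma_P(u_P-u_0)\rfloor .$$

Let $P=\{p,q\}$ be active and let $u\in[u_0,u_P]$. Consider the first time at which an arm $i\in P$ with $w_i\ge u$ is about to be pulled. The top two are then $p$ and $q$. As in the proof of Lemma 3.3, their sample sizes are $n_p(u)$ and $n_q(u)$.

Any arm $j$ with $\nu_j>\theta_P$ is immature at that time, since otherwise its sample mean would exceed the leader's. So $w_j<w_i$, and Lemma 3.2(b) gives
$$Y_{pq}(u)\le z_i\le9\beta,\qquad Y_{pq}(u)\le z_j\quad\text{whenever }\nu_j>\theta_P.\tag{A.8}$$

We now bound the final sample sizes. An arm outside the active pairs has $N_{i,t}\le n_i(u_0)\le u_0+1$, and hence $|B_i(N_{i,t})|\le3\beta$. An arm of an active pair $P$ has $n_i(u_P)\le N_{i,t}\le n_i(u_P)+1$. For such a pair, (2), (A.1) and (A.8) give
$$|B_p(N_{p,t})-B_q(N_{q,t})|\le9\beta+4V_t .$$
By (2), we also have $s_P\le N_{p,t}+N_{q,t}\le s_P+Cu_0$ for every $P\in\mathcal P$.

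In (A.2), $c_p=-c_q=\pm\gamma_P$ for each pair, and all other $c_j$ vanish. It follows that
$$\sum_Ps_P\ge t-Cu_0,\qquad\mathcal L\le\exp\Big(C\gamma(\beta+V_t)-\frac12\sum_P\gamma_P^2s_P\Big).\tag{A.9}$$

**Stage 2: large noise contributes little.** For a constant $M\ge1$, let
$$G=\{\beta^*\le Mt^{1/3},\ V_t\le t^{1/4}\}.$$
Put $\gamma_*=\min_{P\in\mathcal P}\gamma_P$. Apply (A.9) with $\beta=\beta^*$, and note that $\gamma^2u_0\le\gamma\beta$. On $\{J_t\ne1\}$,
$$\mathcal L\le\exp\big(-\gamma_*^2t/2+C\gamma(\beta^*+V_t)\big).$$

Lemma 3.1(a) gives $\mathbb P(\beta^*>\ell_t+y)\le2ke^{-\sqrt2ay}$. Together with Lemma 3.1(c), this has two consequences:

- for large $t$, $\mathbb P(G^c)\le e^{-aMt^{1/3}}$;
- if $\gamma/a$ is small enough, $\mathbb E\exp(2C\gamma(\beta^*+V_t))$ is bounded by a fixed polynomial in $t$.

By the Cauchy–Schwarz inequality,
$$\mathbb E_\nu[\mathcal L;\,J_t\ne1,\,G^c]\le Ct^C\exp\big(-\gamma_*^2t/2-aMt^{1/3}/2\big).$$
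Choose $M$ so that $aM/2\ge1+\frac32\max_P(\pi D_P)^{2/3}$ throughout the neighborhood. For large $t$, the right-hand side is then at most $\exp(-\min_P\Lambda_P(t))$.

**Stage 3: the main contribution.** On $G\cap\{J_t\ne1\}$, apply Stage 1 with the deterministic value $\beta=Mt^{1/3}$. Then $u_0$ is deterministic too. Let $\mathcal F$ be generated by $B_i(s)$ for $s\le\sigma_iu_0$ and all $i$.

For $P\in\mathcal P$ and each $j$ with $\nu_j>\theta_P$, put $b_{j,P}=(\nu_j-\theta_P-2a)/\sigma_j\ge a$. With $j$ ranging over these arms, which include arm 1, define
$$Z_P=\min_j\ \sup_{0\le s\le\sigma_ju_0}\big(-B_j(s)-b_{j,P}s\big),\qquad\tilde D_P=\sum_jb_{j,P}.$$
The variable $Z_P$ is nonnegative and $\mathcal F$-measurable, and $Z_P\le\beta$ on $G$. Since $|\mu_j-\nu_j|\le\gamma\le a$ for all $j$, we have $|\tilde D_P-D_P|\le Ca$. Independence of the arms and Lemma 3.1(a) give
$$\mathbb P(Z_P\ge y)\le e^{-2\tilde D_Py}\quad\text{for every real }y.\tag{A.10}$$

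At the time considered in (A.8), the leader's sample mean is at most $\theta_P+2a$. The immature arm $j$ has $n<\sigma_ju_0$ rewards. Using $|B_j(n)|\le nV_t$, we obtain
$$z_j\le\sqrt{1+1/n}\,\big(-B_j(n)-b_{j,P}n\big)\le-B_j(n)-b_{j,P}n+V_t .$$
Hence $Y_{pq}(u)\le Z_P+V_t$ for all $u\in[u_0,u_P]$. By (2) and (A.1), every active pair satisfies
$$|W_P(s)|\le L_P:=\lceil Z_P+5t^{1/4}\rceil\quad\text{for }\sigma_Pu_0\le s\le\sigma_Pu_0+s_P.\tag{A.11}$$

For large $t$, the integer vector $(s_P,L_P)_{P\in\mathcal P}$ takes at most $(t+1)^k$ values on $G\cap\{J_t\ne1\}$. Fix one of them.

The increments of the processes $W_P$ after the times $\sigma_Pu_0$ are independent Brownian motions, and they are independent of $\mathcal F$. Condition on $\mathcal F$, and use (A.11) and Lemma 3.1(b) for each pair with $s_P>0$. Then apply (A.10). For any $P'\in\mathcal P$, the probability that $G\cap\{J_t\ne1\}$ occurs with the fixed value is at most
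$$2^k\exp\Big(-2\tilde D_{P'}(L_{P'}-6t^{1/4})-\sum_P\frac{\pi^2s_P}{8L_P^2}\Big).$$

Choose $P'$ to minimize $\lambda_P:=\gamma_P^2/2+\pi^2/(8L_P^2)$. By (A.9), $\sum_P\lambda_Ps_P\ge\lambda_{P'}(t-Cu_0)$. Since $L_{P'}\ge t^{1/4}$, we have $\lambda_{P'}u_0\le\gamma\beta+1$ for large $t$.

Now multiply the probability bound by the bound on $\mathcal L$ in (A.9). The fixed value contributes to $\mathbb E_\nu[\mathcal L;\,J_t\ne1,\,G]$ at most
$$\exp\Big(-\frac{\gamma_{P'}^2t}2-2\tilde D_{P'}L_{P'}-\frac{\pi^2t}{8L_{P'}^2}+C\gamma Mt^{1/3}+Ct^{1/4}\Big).$$
Apply (A.6) and $|\tilde D_{P'}-D_{P'}|\le Ca$, sum over the possible values, and add the bound from Stage 2. For large $t$,
$$e_t\le\exp\Big(-\min_{P\in\mathcal P}\Lambda_P(t)+C(a+\gamma M)t^{1/3}+Ct^{1/4}\Big).$$

It remains to fix the parameters, in this order. Choose $a$ so that $Ca\le\varepsilon/3$, and choose $M$ as in Stage 2. Since $\gamma\to0$ as $\mu\to\mu^0$, we can then shrink the neighborhood so that $\gamma/a$ is small enough for Stage 2 and $C\gamma M\le\varepsilon/3$. Finally, take $t_\varepsilon$ large. ∎
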